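\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\ptime}{\ensuremath{\mathbf{P}}\xspace}
\newcommand{\np}{\ensuremath{\mathbf{NP}}\xspace}
\newcommand{\conp}{\ensuremath{\mathbf{coNP}}\xspace}
\newcommand{\pspace}{\ensuremath{\mathbf{PSPACE}}\xspace}
\newcommand{\exptime}{\ensuremath{\mathbf{EXPTIME}}\xspace}
\newcommand{\nexptime}{\ensuremath{\mathbf{NEXPTIME}}\xspace}
\newcommand{\aexpp}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}\xspace}
\newcommand{\bvv}{\ensuremath{\mathsf{BV2}}\xspace}
\newcommand{\SO}{\ensuremath{\mathsf{SO}_2}\xspace}
\newcommand{\CBV}{\mathsf{CBV}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\N}{\mathbb{N}}
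\newcommand{\F}{\mathbb{F}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\blk}{\mathit{block}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\bnot}{{\sim}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bor}{\mathbin{|}}

\begin{document}

\begin{frontmatter}
\title{On the Complexity of Quantified Bit-Vector Equations \\
  with Concatenation and Binary Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Satisfiability of quantified bit-vector formulas with binary-encoded
  bit-widths is \aexpp-complete, even for a quantifier prefix followed by
  one equation. We determine how far the operators in this lower bound can
  be weakened if concatenation, extraction, and constants are kept. For
  every choice of the other standard function symbols, deciding a
  quantified equation is in \ptime or is complete for \pspace, \exptime, or
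  \aexpp. With no other symbol, the problem is in \ptime, even with
  unbounded quantifier alternation. A single occurrence of exclusive or,
  bitwise and, or addition makes it complete for \pspace, \exptime, or
  \aexpp, respectively. More generally, we classify quantified conjunctions
  over every fixed finite set of bitwise relations, where \conp appears as
  a fifth class. We also show that an equation with one addition is
  \pspace-hard without any universal quantifier.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Input languages of bit-vector solvers write bit-widths in a logarithmic
encoding, so a short formula can speak about exponentially many bits.
Kov\'asznai et al.~\cite{KFB16} have analysed the cost of this
succinctness. Satisfiability of quantifier-free formulas with equality and
all bitwise operators is \np-complete. It becomes \pspace-complete with
shifts by one position and \nexptime-complete with shifts by arbitrary
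constants. Jon\'a\v{s} and Strej\v{c}ek~\cite{JS18} have settled the
quantified problem, called \bvv satisfiability. It is complete for \aexpp,
i.e.~for exponential time with polynomially many alternations.

The hard formulas of Jon\'a\v{s} and Strej\v{c}ek contain no logical
connective. Each is a quantifier prefix followed by one equation over
concatenation, extraction, bitwise and, bitwise negation, and a shift by a
variable amount. This raises the question of which operators such an
equation needs in order to be hard. The results above do not answer it, as
they all use a complete set of Boolean gates. The recent \nexptime lower
bounds of Barros et al.~\cite{BCP26} and Cantone~\cite{Can26} for fragments
of arithmetic avoid bitwise gates, but they use divisibility or products of
variables. At the other end, word equations whose variables have lengths
prescribed in binary are solvable in polynomial time~\cite{PR98}; this
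result does not cover universal quantifiers.

In this paper, we answer the question for every set of standard function
symbols that contains concatenation and extraction. The answer follows from
a classification of quantified conjunctions over arbitrary bitwise
relations into five cases, which is summarized in Table~\ref{tbl:results}.
In particular, let $r,s,t$ be concatenations of constants and slices of
variables, and let $\overline{Q}$ be any quantifier prefix. Formulas
$\overline{Q}\,(s=t)$ can be decided in polynomial time, whereas the
problems for
\[
  \overline{Q}\,(r \oplus s = t), \qquad
  \overline{Q}\,(r \band s = t), \qquad
  \overline{Q}\,(r + s = t)
\]
are complete for \pspace, \exptime, and \aexpp, respectively.

The classification is in the tradition of Schaefer~\cite{Sch78} and of
Marathe et al.~\cite{MHSR97}, who have studied generalized satisfiability
for periodically specified inputs. It is not an exponential upscaling of
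the classification for explicit inputs by Allender et al.~\cite{ABISV09}. A
formula can contain only polynomially many slices, and as a result the
cases complete for logarithmic space land in \ptime or \conp rather than
becoming \pspace-complete. Our upper bounds build on the orbit counting
algorithm of Agol et al.~\cite{AHT06} and on Chen's
collapsibility~\cite{Che08}. Three of our lower bounds are translations of
known hard problems~\cite{Loh06,FJ15,JLS08}. For exclusive or and for
addition, we give a direct construction in which a linear system evaluates
a quantified Boolean formula by reading a part of its own output.

\section{Conjunctive Bit-Vector Formulas}
\label{sec:formulas}

We use the signature of~\cite{JS18} and write all numbers in binary. A
variable of bit-width $w$ is denoted $x^{[w]}$, and $c^{[w]}$ is the
constant of value $c$ and bit-width $w$. A bare $0$ or $1$ in a
concatenation is a single bit. Bit $0$ is the least significant one. The
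concatenation $s \cdot t$ has $s$ as its more significant part. The
extraction, or \emph{slice}, $t[i..j]$ consists of the bits $i,\ldots,j$ of
$t$, and $t[i]$ stands for $t[i..i]$. A \emph{core term} is built from
variables and constants by concatenation and extraction.

The other symbols are the \emph{bitwise operators}
$\bnot,\band,\bor,\oplus$ and the \emph{word-level symbols}
$+,*,\div,\ll,\gg,\leq_u,\leq_s$. On bit-width $w$, addition and
multiplication work modulo $2^w$. Division is unsigned, and none of our
constructions divides by zero. Shifts fill the vacated positions with
zeros, so a shift by at least $w$ yields zero. The two comparisons are
unsigned and signed. A Boolean relation $R \subseteq \{0,1\}^k$ applies
bitwise to terms of equal bit-width: $R(t_1,\ldots,t_k)$ holds if
$(t_1[j],\ldots,t_k[j]) \in R$ for every position $j$.

\begin{definition}
  Let $\Gamma$ be a fixed finite set of Boolean relations and $\Omega$ a
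  set of word-level symbols. The problem $\CBV(\Gamma,\Omega)$ is to decide
  the truth of a closed formula $\overline{Q}\,\psi$, where $\overline{Q}$
  is a quantifier prefix and $\psi$ is a conjunction of atoms built from
  variables, constants, concatenation, extraction, equality, and the
  members of $\Gamma \cup \Omega$. We write $\CBV(\Gamma)$ for
  $\CBV(\Gamma,\emptyset)$.
\end{definition}

\begin{definition}
  Let $O \subseteq \{\bnot,\band,\bor,\oplus,+,*,\div,\ll,\gg\}$. The
  problem $\EQ(O)$ is to decide the truth of a closed formula
  $\overline{Q}\,(s=t)$, where $s$ and $t$ are built from variables,
  constants, concatenation, extraction, and the members of $O$.
\end{definition}

Every fixed Boolean relation can be expressed by bitwise operators, so all
these problems are in \aexpp by~\cite{JS18}. An instance is
\emph{existential} if it has no universal quantifier. Hardness always
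refers to polynomial-time many-one reductions.

An \emph{auxiliary variable} is a fresh variable quantified existentially
at the end of the prefix. Any subterm can be named by an auxiliary
variable, and equations $s_1=t_1$ and $s_2=t_2$ can be merged into
$s_1 \cdot s_2 = t_1 \cdot t_2$. Hence $\EQ(O)$ is polynomially equivalent
to $\CBV(\Gamma_O,\Omega_O)$, where $\Gamma_O$ consists of the graphs of
the bitwise operators in $O$ and $\Omega_O$ of the word-level symbols in
$O$. Both translations preserve existential instances.

We use two abbreviations. The term $\pad(t,w)$ is $t$ extended by leading
zeros to bit-width $w$. For a one-bit term $b$, we write $\rep_w(b)$ for an
auxiliary variable $m^{[w]}$ constrained by
\[
  m \cdot b = b \cdot m.
\]
This equation holds exactly if all bits of $m$ equal $b$.

The following three observations apply to instances of $\CBV(\Gamma)$.
\begin{itemize}
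\item \emph{Normal form.} Every constant is a concatenation of polynomially
  many single bits, possibly preceded by some $\rep_w(0)$. After pushing
  extractions to the leaves, every core term is then a concatenation of
  polynomially many slices of variables and one-bit constants. We can cut
  an atom at all boundaries between these pieces. In polynomial time, we
  thus ensure that each argument of each atom is a slice of a variable or a
  one-bit constant.
\item \emph{Duality.} Flipping the constants of an instance in normal form,
  and flipping all entries of all tuples of the relations in $\Gamma$,
  preserves the truth value. All bounds therefore transfer to the dual set
  of relations.
\item \emph{Bit-blasting.} Writing out all bits gives a quantified Boolean
  conjunction of exponential size, any part of which can be recomputed in
  polynomial space. An algorithm that handles this conjunction in
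  polynomial time, or in polylogarithmic space, yields an \exptime or a
  \pspace upper bound, respectively.
\end{itemize}

\section{Boolean Constraint Languages}

This section recalls the facts about Boolean relations that we need. A
clause is \emph{positive} (\emph{negative}) if all its literals are
positive (negative). It is \emph{Horn} (\emph{dual Horn}) if it has at most
one positive (negative) literal. We say that $\Gamma$ is \emph{described
by} a family of constraints if each relation in $\Gamma$ is a conjunction
of constraints from this family.

\begin{definition}
  \label{def:type}
  The \emph{type} of $\Gamma$ is the number of the first of the following
  conditions that holds, or $5$ if none of them holds.
  \begin{enumerate}
  \item $\Gamma$ is described by unit clauses, equalities $x=y$, and
    disequalities $x \neq y$.
  \item $\Gamma$ is described by unit clauses, equalities, and positive
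    clauses; or by unit clauses, equalities, and negative clauses.
  \item $\Gamma$ is described by linear equations over $\F_2$; or by
    clauses with at most two literals; or by unit clauses, implications
    $x \to y$, and positive clauses; or by unit clauses, implications, and
    negative clauses.
  \item $\Gamma$ is described by Horn clauses; or by dual Horn clauses.
  \end{enumerate}
\end{definition}

Let $\langle\Gamma\rangle$ be the set of Boolean relations definable from
$\Gamma$, equality, and the constants $0,1$ by conjunction and existential
quantification. The next statement is a part of Post's classification of
Boolean clones.

\begin{theorem}[\cite{Pos41,CKZ08}]
  \label{thm:post}
  The set $\langle\Gamma\rangle$ contains
  \begin{itemize}
  \item the relation $x \vee y$ or $\neg x \vee \neg y$ if $\Gamma$ has
    type 2,
  \item the relation $x \to y$ or $(x \oplus y) = z$ if $\Gamma$ has
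    type 3,
  \item the relation $(x \wedge y) = z$ or $(x \vee y) = z$ if $\Gamma$ has
    type 4,
  \item all Boolean relations if $\Gamma$ has type 5.
  \end{itemize}
\end{theorem}

Indeed, $\langle\Gamma\rangle$ is a finitely generated co-clone containing
both constants. By the table of plain bases in~\cite{CKZ08}, it is $IR_2$
or $ID_1$ for type 1; $IS_{02}^k$ or $IS_{12}^k$ for type 2; $IM_2$,
$ID_2$, $IS_{00}^k$, $IS_{10}^k$, or $IL_2$ for type 3; $IE_2$ or $IV_2$
for type 4; and $II_2$ for type 5. Here $k \geq 2$.

A definition of a relation in $\langle\Gamma\rangle$ remains correct on
bit-width $w$ if its quantified variables become auxiliary variables of
bit-width $w$ and its constants become $\rep_w(0)$ and $\rep_w(1)$. A lower
bound for $\CBV(\Gamma)$ may therefore use any fixed relations from
$\langle\Gamma\rangle$.

\section{Upper Bounds}

We begin with linear systems, for which quantifier alternation reduces to a
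comparison of dimensions.

\begin{lemma}
  \label{lem:linear}
  Let $A_1,\ldots,A_n$ be matrices over $\F_2$ with the same number of rows
  and let $W_i = \im A_{i+1} + \cdots + \im A_n$. The formula
  \[
    Q_1x_1 \ldots Q_nx_n\,(A_1x_1 + \cdots + A_nx_n = c)
  \]
  is true iff $c \in W_0$ and $\dim W_{i-1} = \dim W_i$ for every $i$ with
  $Q_i = \forall$.
\end{lemma}
\begin{proof}
  Let $C_i$ be the set of vectors $r$ for which
  $Q_{i+1}x_{i+1} \ldots Q_nx_n\,(\sum_{j>i} A_jx_j = r)$ is true. Then
  $C_n = \{0\} = W_n$, and if $C_i$ is empty, so is $C_{i-1}$. Suppose that
  $C_i = W_i$. If $Q_i = \exists$, then $C_{i-1} = W_i + \im A_i = W_{i-1}$.
  If $Q_i = \forall$, then $r \in C_{i-1}$ iff $r + \im A_i \subseteq W_i$.
  In this case $C_{i-1}$ equals $W_{i-1}$ if $W_{i-1} = W_i$, and it is
  empty otherwise. As $W_i \subseteq W_{i-1}$, the claim follows.
\end{proof}

For type 1, these dimensions can be computed without bit-blasting. A
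\emph{pairing} $(a,b,m)$ is the set of edges $\{a+j,b+j\}$ with
$0 \leq j < m$. Let $\comp(G)$ be the number of connected components of a
graph $G$.

\begin{theorem}[\cite{AHT06}]
  \label{thm:aht}
  If a graph $G$ on $\{0,\ldots,N\}$ is given as a union of $k$ pairings,
  then $\comp(G)$ can be computed in time polynomial in $k$ and $\log N$.
\end{theorem}

\begin{theorem}
  \label{thm:p}
  If $\Gamma$ has type 1, then $\CBV(\Gamma)$ is in \ptime.
\end{theorem}
\begin{proof}
  We replace each relation by its description and convert the instance to
  the normal form. Let $x_1,\ldots,x_n$ be its variables in the order of
  the prefix. We number their bits consecutively by $1,\ldots,N$ and add a
  node $0$ that stands for the constant zero. Each bit position of each
  atom now says that the values of two nodes have exclusive or
  $\varepsilon$, for some $\varepsilon \in \{0,1\}$. We record this as an
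  edge labelled $\varepsilon$. The resulting graph $G$ is a union of
  polynomially many pairings, each with a single label. The matrix of the
  instance is a linear system, so it suffices to check the two conditions
  of Lemma~\ref{lem:linear}.

  The condition $c \in W_0$ says that the system is solvable. Flipping the
  values of all nodes preserves all edge constraints, so we may ignore the
  requirement that node $0$ has value zero. Let $G'$ have nodes $(p,a)$ for
  $a \in \{0,1\}$, and let it join $(p,a)$ with $(q,a \oplus \varepsilon)$
  whenever $G$ joins $p$ with $q$ by an edge labelled $\varepsilon$. A
  component of $G$ lifts to two components of $G'$ if its constraints are
  solvable, and to one component otherwise. The system is thus solvable iff
  $\comp(G') = 2\,\comp(G)$. If $(p,a)$ gets the number $p + a(N+1)$, then
  $G'$ is also a union of polynomially many pairings.

  To compute $\dim W_i$, let $G_i$ be $G$ together with a path through node
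  $0$ and all bits of $x_1,\ldots,x_i$. This path is one more pairing. The
  kernel of the matrix $(A_{i+1} \mid \cdots \mid A_n)$ corresponds to the
  assignments that are constant on the components of $G_i$ and vanish on
  the component of node $0$. Hence $\dim W_i$ is the total bit-width of
  $x_{i+1},\ldots,x_n$ minus $(\comp(G_i)-1)$. Theorem~\ref{thm:aht}
  provides all the required numbers in polynomial time.
\end{proof}

\begin{theorem}
  \label{thm:conp}
  If $\Gamma$ has type 2, then $\CBV(\Gamma)$ is in \conp.
\end{theorem}
\begin{proof}
  By duality, we may assume that the instance is
  $\overline{Q}\,(E \wedge C)$, where $E$ is a conjunction of equations
  between core terms and $C$ is a conjunction of bitwise positive clauses.
  We first decide $\overline{Q}\,E$ by Theorem~\ref{thm:p}. If it is false,
  so is the instance. Assume that it is true.

  Consider the graph whose nodes are the constants $0,1$ and the bits of
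  all variables, and whose edges are the equalities in $E$. Since
  $\overline{Q}\,E$ is true, each component contains at most one node that
  is a constant or a universal bit. Moreover, a universal bit is quantified
  before all other bits of its component. Call a node \emph{low} if its
  component contains $0$ or a universal bit.

  We claim that the instance is false iff there are a clause
  $t_1 \vee \cdots \vee t_k$ in $C$ and a position $j$ such that
  $t_1[j],\ldots,t_k[j]$ are all low. If they exist, the universal player
  sets all universal bits to zero, and every answer that satisfies $E$
  falsifies the clause. If they do not exist, the existential player sets
  each low bit to the value of the constant or the universal bit in its
  component, and sets all other bits to one. This strategy satisfies both
  $E$ and $C$.

  Finally, $t_i[j]$ is low iff the conjunction of $E$, the equation
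  $t_i[j]=1$, and the equations $x=0$ for all universal variables $x$ has
  no solution. This can be tested by Theorem~\ref{thm:p}. The clause and
  the binary number $j$ therefore form a certificate of falsity that can be
  checked in polynomial time.
\end{proof}

The next lemma is a special case of Chen's collapsibility
argument~\cite{Che08}. We include its short proof.

\begin{lemma}
  \label{lem:collapse}
  Let $e \in \{0,1\}$ and let $g \colon \{0,1\}^3 \to \{0,1\}$ satisfy
  \[
    g(a,a,a) = g(e,a,a) = g(a,e,a) = g(a,a,e) = a
  \]
  for both $a \in \{0,1\}$. Let $\varphi$ be a closed prenex Boolean
  formula such that the models of its matrix are closed under $g$ applied
  coordinatewise. For a set $U$ of universal variables, let $\varphi_U$
  arise by fixing all other universal variables to $e$. Then $\varphi$ is
  true iff $\varphi_U$ is true whenever $|U| \leq 2$.
\end{lemma}
\begin{proof}
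  If $\varphi$ is true, so is every $\varphi_U$. For the converse, we prove
  $\varphi_U$ by induction on $|U|$. Let $u_1,u_2,u_3 \in U$ be distinct
  and let $\sigma_i$ be a winning existential strategy for
  $\varphi_{U \setminus \{u_i\}}$. We run each $\sigma_i$ on the actual
  universal moves with $u_i$ replaced by $e$, and we play $g$ applied to
  the three answers. The identities for $g$ ensure that the actual play is
  the image under $g$ of the three simulated plays. It therefore satisfies
  the matrix.
\end{proof}

\begin{theorem}
  \label{thm:upper}
  The problem $\CBV(\Gamma)$ is in \pspace if $\Gamma$ satisfies condition
  3 of Definition~\ref{def:type}, and it is in \exptime if $\Gamma$
  satisfies condition 4.
\end{theorem}
\begin{proof}
  We bit-blast the instance. For linear equations, Lemma~\ref{lem:linear}
  reduces the problem to ranks of matrices, which can be computed in
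  uniform $\mathbf{NC}^2$~\cite{Mul87} and hence in polylogarithmic space.

  In all other cases, the matrix consists of Horn clauses, of dual Horn
  clauses, or of clauses with at most two literals.
  Lemma~\ref{lem:collapse} applies with the ternary conjunction and $e=1$,
  the ternary disjunction and $e=0$, or the majority function and $e=0$,
  respectively. We enumerate all sets $U$ of at most two universal bits.
  Expanding the universal quantifiers of $\varphi_U$ gives a satisfiability
  instance made of unit clauses and at most four renamed copies of the
  matrix.

  For Horn and dual Horn clauses, satisfiability is decidable in polynomial
  time. For clauses with at most two literals, it reduces to reachability
  in the implication graph. A set of unit clauses, implications, and
  negative clauses is unsatisfiable iff all variables of some negative
  clause, possibly a unit one, are reachable by implications from positive
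  unit clauses. The case of positive clauses is dual. Since reachability is
  decidable in polylogarithmic space, both bounds follow.
\end{proof}

\section{Lower Bounds}

Three of the lower bounds follow by writing known hard problems as
constraints on slices. The first one uses Lohrey's encoding of subset sum
by compressed words~\cite{Loh06}. For the other two, we recall the source
problems, in which all numbers are written in binary.

A \emph{bounded one-counter automaton} has finitely many states and a
counter with values in $\{0,\ldots,M\}$. A transition $(q,d,I,q')$, where
$d$ is an integer and $I$ an interval, leads from $(q,j)$ to $(q',j+d)$ if
$j \in I$ and $0 \leq j+d \leq M$. Reachability between two given
configurations is \pspace-complete~\cite{FJ15}.

A \emph{countdown game} has finitely many states and transitions $(q,d,q')$
with $d \geq 1$. In a configuration $(q,j)$, the first player picks a
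number $d \leq j$ that labels a transition from $q$. The second player
picks a transition $(q,d,q')$, and the game continues in $(q',j-d)$. The
first player wins iff the counter reaches zero. Deciding the winner from a
given configuration is \exptime-complete~\cite{JLS08}.

\begin{theorem}
  \label{thm:known}
  Already on existential instances, $\CBV(\Gamma)$ is
  \begin{enumerate}
  \item \conp-hard if $\langle\Gamma\rangle$ contains $x \vee y$ or
    $\neg x \vee \neg y$,
  \item \pspace-hard if $\langle\Gamma\rangle$ contains $x \to y$,
  \item \exptime-hard if $\langle\Gamma\rangle$ contains $(x \wedge y) = z$
    or $(x \vee y) = z$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (1) By duality, assume that $\neg x \vee \neg y$ is available. Let
  $a_1,\ldots,a_n$ be positive integers, $M = 1 + \sum_i a_i$, and
  $1 \leq s < M$. For $1 \leq i \leq n$, take the equations
  \begin{align*}
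    x_0 &= 1^{[1]}, &
    x_i &= x_{i-1} \cdot \pad(x_{i-1},\, 2^{i-1}M + a_i), \\
    y_0 &= 1 \cdot 0^{[s]}, &
    y_i &= y_{i-1} \cdot \pad(y_{i-1},\, 2^{i-1}M).
  \end{align*}
  The bit-widths of $x_i$ and $y_i$ are $1 + (2^i-1)M + \sum_{j \leq i}a_j$
  and $1 + (2^i-1)M + s$. Both are at most $2^iM$, so the paddings are well
  defined. The ones of $x_n$ and of $y_n$ are at the positions
  \[
    M\sum_i 2^{i-1}\alpha_i + \sum_i a_i\alpha_i
    \qquad\text{and}\qquad
    M\sum_i 2^{i-1}\alpha_i + s,
  \]
  respectively, where $\alpha \in \{0,1\}^n$. Hence the bitwise constraint
  $\neg\pad(x_n,2^nM) \vee \neg\pad(y_n,2^nM)$ holds iff no subset of the
  numbers $a_i$ has sum $s$.

  (2) For each state $q$ of the automaton, take a variable $v_q^{[M+1]}$. A
  transition $(q,d,I,q')$ is enabled for the counter values in some
  interval $\{i,\ldots,j\}$. If this interval is nonempty, we add the
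  bitwise implication $v_q[i..j] \to v_{q'}[i+d..j+d]$. We require the bit
  of the initial configuration to be $1$ and the bit of the target to be
  $0$. A solution is a set of configurations that is closed under
  transitions, contains the initial configuration, and avoids the target.
  It exists iff the target is unreachable.

  (3) By duality, assume that $(x \wedge y) = z$ is available. Then any
  Horn clause can be expressed with linearly many auxiliary variables. Let
  the game start in $(q_0,M)$. For each state $q$, take a variable
  $v_q^{[M+1]}$ and require $v_q[0]=1$. For each $d \leq M$ that labels a
  transition from $q$, add the bitwise Horn clause
  \[
    \Bigl(\bigwedge_{\text{transitions } (q,d,q')} v_{q'}[0..M-d]\Bigr)
    \to v_q[d..M].
  \]
  By induction on $j$, the least solution has $v_q[j]=1$ iff the first
  player wins from $(q,j)$. After adding $v_{q_0}[M]=0$, the constraints
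  are solvable iff the second player wins.

  As \pspace and \exptime are closed under complement, the claims follow.
\end{proof}

We now turn to exclusive or and addition. Quantified Boolean formulas can
be evaluated by multiplying and slicing long integers that hold truth
tables~\cite{BMS81}, and like Barros et al.~\cite{BCP26} we keep one table
for each truth value. However, we have no multiplication. We therefore
represent a table $p$ by a linear system that forces $y = px$ for every
input $x$. Composing such systems multiplies the tables, but it also
multiplies the size of the system. We avoid this growth by packing several
inputs into $x$ and identifying some of them with slices of $y$. Only the
extreme coefficients of the resulting products carry information. A similar
use of extreme values appears in the counter-stack automata of Fearnley and
Jurdzi\'nski~\cite{FJ15}.

\begin{theorem}
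  \label{thm:linear}
  Both $\EQ(\{\oplus\})$ and $\EQ(\{+\})$ are \pspace-hard already on
  existential instances.
\end{theorem}
\begin{proof}
  Let $\boxplus$ be the available operator. If it is $+$, let $K = \N$ and
  $\theta = 2$. If it is $\oplus$, let $K$ be the polynomial ring
  $\F_2[\theta]$. We identify a bit-vector $x$ with
  $\sum_j x[j]\theta^j \in K$ and write products in $K$ by juxtaposition.
  Let $\|v\|$ be the number of bits of $v \in K$ without leading zeros. In
  both cases, $\|uv\| \leq \|u\| + \|v\|$, and $\boxplus$ computes a sum in
  $K$ whenever this sum fits into the bit-width. Further, if
  $\|v_j\| \leq B$ for all $j$, then the elements $v_j$ are the consecutive
  $B$-bit blocks of $\sum_j v_j\theta^{jB}$.

  \emph{The source problem.} We reduce from the truth of formulas
  $\varphi = Q_1p_1 \ldots Q_np_n\,T$, where $T$ is a Boolean decision tree
  that queries no variable twice on a path. This problem is \pspace-hard.
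  Indeed, given a quantified 3-CNF formula, append to its prefix universal
  variables that select a clause and then existential variables that select
  one of its literals. A tree of polynomial size reads both selections and
  returns the value of the selected literal.

  Let $g_i$ be disjunction if $Q_i = \exists$ and conjunction otherwise.
  Define $f_n = T$ and
  $f_{i-1}(\alpha) = g_i(f_i(\alpha,0), f_i(\alpha,1))$ for
  $\alpha \in \{0,1\}^{i-1}$. Then $f_0$ is the truth value of $\varphi$.
  In the rest of the proof, superscripts $a,b,c \in \{0,1\}$ are indices,
  not exponents.

  \emph{The polynomials.} Let $d_i = 2^{n-i}$. We define polynomials
  $P_i^c \in \N[z_1,\ldots,z_i]$ and write
  $P_{i,j}^c \in \N[z_1,\ldots,z_{i-1}]$ for the coefficient of $z_i^j$ in
  $P_i^c$:
  \begin{equation}
    \label{eq:poly}
    P_n^c = \sum_{T(\alpha)=c} z_1^{\alpha_1} \cdots z_n^{\alpha_n},
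    \qquad
    P_{i-1}^c = \sum_{g_i(a,b)=c} P_{i,0}^a\,P_{i,d_i}^b .
  \end{equation}
  They have the following properties.
  \begin{enumerate}
  \item[(i)] The degree of $P_i^c$ in each variable is at most $d_i$.
  \item[(ii)] The coefficients of $P_i^0 + P_i^1$ sum to at most
    $2^{nd_i}$.
  \item[(iii)] For $\alpha \in \{0,1\}^i$, the coefficient of
    $z^{d_i\alpha} = \prod_j z_j^{d_i\alpha_j}$ in $P_i^c$ is $1$ if
    $f_i(\alpha)=c$, and $0$ otherwise.
  \end{enumerate}
  All three hold for $i=n$. A step from $i$ to $i-1$ at most doubles the
  degrees and at most squares the sum of coefficients, which gives (i) and
  (ii). By (i), the monomial $z^{2d_i\alpha}$ with
  $\alpha \in \{0,1\}^{i-1}$ arises in $P_{i,0}^aP_{i,d_i}^b$ only as
  $z^{d_i\alpha}z^{d_i\alpha}$. Its coefficient in this product is thus $1$
  if $f_i(\alpha,0)=a$ and $f_i(\alpha,1)=b$, and $0$ otherwise. Summing
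  over $(a,b)$ gives (iii). In particular, $P_0^1$ is the constant $f_0$.

  \emph{The bit-widths.} Set
  \[
    D = 2^n+1, \qquad \ell_0 = nD, \qquad
    B_i = 3\ell_{i-1}, \qquad \ell_i = 3DB_i \quad (1 \leq i \leq n).
  \]
  All these numbers have $O(n^2)$ binary digits. For
  $P \in \N[z_1,\ldots,z_i]$, let $\widehat{P} \in K$ be its value at
  $z_j = \theta^{B_j}$. This evaluation preserves sums and products. Call
  $P$ \emph{small} if its degree in each variable is less than $D$ and its
  coefficients are less than $2^{\ell_0}$. By (i) and (ii), all $P_i^c$ and
  $P_{i,j}^c$ are small. We claim that
  \begin{equation}
    \label{eq:small}
    \|\widehat{P}\| \leq \ell_i
    \quad\text{for every small } P \in \N[z_1,\ldots,z_i].
  \end{equation}
  This is clear for $i=0$. For $i>0$, the values of the coefficients of
  $z_i^0,\ldots,z_i^{D-1}$ have at most $\ell_{i-1} \leq B_i$ bits by
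  induction. Hence $\|\widehat{P}\| \leq DB_i \leq \ell_i$.

  \emph{The equations.} For $i = n,\ldots,0$, we construct a system of
  equations $\Sigma_i$ with an input $x_i$ of bit-width $\ell_i$ and
  outputs $y_i^0,y_i^1$ of bit-width $2\ell_i$. The system has a solution
  for every value of $x_i$, and every solution satisfies
  \begin{equation}
    \label{eq:invariant}
    y_i^c = \widehat{P}_i^c\,x_i \qquad (c = 0,1).
  \end{equation}

  For $\Sigma_n$, observe that
  $P_n^c = \sum_\lambda \prod_{j=1}^n e_{\lambda,j}$, where $\lambda$
  ranges over the leaves of $T$ labelled $c$. The factor $e_{\lambda,j}$ is
  $1$ if the path to $\lambda$ requires $p_j=0$, it is $z_j$ if the path
  requires $p_j=1$, and it is $1+z_j$ if the path does not query $p_j$. For
  each leaf, we start from $\pad(x_n,2\ell_n)$ and multiply by the values
  of these factors one at a time, naming each result by an auxiliary
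  variable. Multiplication of $v$ by $\theta^{B_j}$ is expressed by the
  core term $v[0..2\ell_n-B_j-1] \cdot 0^{[B_j]}$, and multiplication by
  $1+\theta^{B_j}$ needs one further $\boxplus$. The output $y_n^c$ is the
  $\boxplus$-sum of the results for the leaves labelled $c$. Every
  intermediate value is $\widehat{P}x_n$ for a small $P$, so
  by~\eqref{eq:small} no bit is lost.

  Now let $\Sigma_i$ be given, where $i \geq 1$. Write $B = B_i$ and
  $\blk(y,k) = y[kB..(k+1)B-1]$. The system $\Sigma_{i-1}$ consists of a
  \emph{single copy} of $\Sigma_i$ and the following five equations, where
  $u^0,u^1$ are fresh variables of bit-width $2\ell_{i-1}$:
  \begin{align}
    x_i &= \pad(u^1,DB) \cdot \pad(u^0,DB) \cdot \pad(x_{i-1},DB),
      \label{eq:pack} \\
    \pad(u^a,B) &= \blk(y_i^a,0) \qquad (a=0,1),
      \label{eq:feedback} \\
    \pad(y_{i-1}^c,B) &= \mathop{\boxplus}\limits_{g_i(a,b)=c}
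      \blk\bigl(y_i^b,\,(a+1)D+d_i\bigr) \qquad (c=0,1).
      \label{eq:output}
  \end{align}
  Consider any solution of $\Sigma_i$ and~\eqref{eq:pack}, with arbitrary
  values of $u^0$ and $u^1$. Put $(v_0,v_1,v_2) = (x_{i-1},u^0,u^1)$.
  Then~\eqref{eq:invariant} gives
  \[
    y_i^c = \sum_{k=0}^{2}\,\sum_{j=0}^{D-1}
      \bigl(\widehat{P}_{i,j}^c\,v_k\bigr)\,\theta^{(kD+j)B}.
  \]
  By~\eqref{eq:small}, each product in parentheses has at most
  $\ell_{i-1} + 2\ell_{i-1} = B$ bits. Therefore
  \begin{equation}
    \label{eq:blocks}
    \blk(y_i^c,\,kD+j) = \widehat{P}_{i,j}^c\,v_k
    \qquad (0 \leq k \leq 2,\ 0 \leq j < D).
  \end{equation}
  Consequently,~\eqref{eq:feedback} says exactly that
  $u^a = \widehat{P}_{i,0}^a\,x_{i-1}$. Given this, the blocks on the
  right-hand side of~\eqref{eq:output} have the sum
  \[
    \sum_{g_i(a,b)=c} \widehat{P}_{i,d_i}^b\,\widehat{P}_{i,0}^a\,x_{i-1}
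    = \widehat{P}_{i-1}^c\,x_{i-1}
  \]
  by~\eqref{eq:poly}. This value has at most $2\ell_{i-1} \leq B$ bits, so
  every solution of $\Sigma_{i-1}$ satisfies~\eqref{eq:invariant} for
  $i-1$.

  Conversely, let $x_{i-1}$ be arbitrary. Set
  $u^a = \widehat{P}_{i,0}^a\,x_{i-1}$ and
  $y_{i-1}^c = \widehat{P}_{i-1}^c\,x_{i-1}$; these values fit into
  $2\ell_{i-1}$ bits. Define $x_i$ by~\eqref{eq:pack} and extend it to a
  solution of $\Sigma_i$. By~\eqref{eq:blocks}, the
  equations~\eqref{eq:feedback} and~\eqref{eq:output} hold.

  Finally, we add $x_0 = 1^{[\ell_0]}$ and $y_0^1 = 1^{[2\ell_0]}$ to
  $\Sigma_0$. The result is solvable iff $\widehat{P}_0^1 = 1$, i.e.~iff
  $\varphi$ is true. The system $\Sigma_n$ has polynomial size and each of
  the $n$ steps adds five equations, so the reduction runs in polynomial
  time.
\end{proof}

\begin{example}
  The feedback can be seen on small numbers. Suppose that a system forces
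  $y^{[32]} = 3x^{[16]}$. With new variables $v^{[2]}$ and $u^{[4]}$, add
  \[
    x = \pad(u,8) \cdot \pad(v,8), \qquad \pad(u,8) = y[0..7].
  \]
  Whatever the value of $u$ is, the lowest two bytes of $y$ hold $3v$ and
  $3u$. The second equation thus forces $u = 3v$, and $y[8..15]$ equals
  $9v$. The multiplier has been squared without copying the system.
\end{example}

It remains to treat the cases that keep the full complexity of \bvv. A
closed prenex formula of the \emph{second-order Boolean logic} \SO
quantifies over Boolean functions of given arities, including arity zero.
Its matrix is built by $\wedge$, $\neg$, and applications
$f(\rho_1,\ldots,\rho_k)$ of these functions to subformulas. Deciding the
truth of such formulas is \aexpp-complete~\cite{Loh12,Luc16}. We keep the
encoding of functions by truth tables from~\cite{JS18}, but we read an
entry of a table by repeated halving.

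\begin{theorem}
  \label{thm:aexp}
  If $\Omega \neq \emptyset$, or if $\langle\Gamma\rangle$ contains all
  Boolean relations, then $\CBV(\Gamma,\Omega)$ is \aexpp-hard.
\end{theorem}
\begin{proof}
  We first express two relations by conjunctions with auxiliary variables.
  The \emph{negation} says that two bits $b$ and $\bar b$ differ. The
  \emph{guard} $\mathit{Guard}(b,x^{[w]},y^{[w]})$ says that $b=1$ implies
  $x=y$. In a guard, $\bar b$ is an auxiliary bit constrained to be the
  negation of $b$.
  \begin{itemize}
  \item If $\langle\Gamma\rangle$ contains all relations, it contains the
    negation. The guard is the bitwise constraint
    $\rep_w(b) \to (x \leftrightarrow y)$.
  \item With $+$, the negation is $b + 1^{[1]} = \bar b$. The guard is
    \[
      x + u = y \ \wedge\
      (0 \cdot u) + (0 \cdot v) = 0 \cdot \rep_w(\bar b)
    \]
    with auxiliary $u^{[w]},v^{[w]}$. The second sum cannot overflow. It
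    forces $u=0$ if $b=1$, and it allows every $u$ if $b=0$.
  \item With $*$, the negation is $(b \cdot 1) * 3^{[2]} = \bar b \cdot 1$.
    The guard is $x * \pad(b,w) = y * \pad(b,w)$.
  \item With $\div$, the negation is
    $2^{[2]} \div (b \cdot 1) = \bar b \cdot 0$. The guard is
    \[
      (0 \cdot x) \div (\bar b \cdot 1^{[w]})
      = (0 \cdot y) \div (\bar b \cdot 1^{[w]}).
    \]
    The divisor is $1$ if $b=1$. Otherwise it is $2^w+1$ and both quotients
    vanish.
  \item With $\ll$, the negation is $(1^{[1]} \ll b) = \bar b$. As
    $2^w-1 \geq w$, the guard is
    $(x \ll \rep_w(\bar b)) = (y \ll \rep_w(\bar b))$. The same formulas
    work with $\gg$.
  \item With $\leq_u$, the negation is
    $1^{[2]} \leq_u b \cdot \bar b \ \wedge\ b \cdot \bar b \leq_u 2^{[2]}$.
    The guard is
    $b \cdot x \leq_u 1 \cdot y \ \wedge\ b \cdot y \leq_u 1 \cdot x$.
  \item With $\leq_s$, we express $s \leq_u t$ as
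    $0 \cdot s \leq_s 0 \cdot t$.
  \end{itemize}
  Each definition has size $O(1+\log w)$. The conjunction
  $\mathit{Guard}(\bar b,z,x) \wedge \mathit{Guard}(b,z,y)$ makes $z$ equal
  to $x$ if $b=0$ and to $y$ if $b=1$. We say that $b$ \emph{selects} $z$
  from $(x,y)$.

  Let $\overline{Q}\,\psi$ be a closed prenex \SO formula. We replace each
  quantified function $f$ of arity $k$ by a variable $x_f$ of bit-width
  $2^k$ with the same quantifier. The value $f(b_1,\ldots,b_k)$ is stored
  at the position with binary notation $b_1 \ldots b_k$. For each
  subformula $\rho$ of $\psi$, we introduce an auxiliary bit $b_\rho$ and
  constrain it as follows.
  \begin{itemize}
  \item If $\rho \equiv \neg\rho_1$, then $b_\rho$ is the negation of
    $b_{\rho_1}$.
  \item If $\rho \equiv \rho_1 \wedge \rho_2$, then $b_{\rho_1}$ selects
    $b_\rho$ from $(0^{[1]},b_{\rho_2})$.
  \item If $\rho \equiv f(\rho_1,\ldots,\rho_k)$, we take auxiliary
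    variables $h_j$ of bit-width $2^{k-j}$ for $0 \leq j \leq k$, and we
    require $h_0 = x_f$ and $h_k = b_\rho$. For $j \geq 1$, the bit
    $b_{\rho_j}$ selects $h_j$ from the lower and the upper half of
    $h_{j-1}$.
  \end{itemize}
  For all values of the variables $x_f$, these constraints are solvable and
  they force each $b_\rho$ to be the value of $\rho$. Adding
  $b_\psi = 1^{[1]}$ gives an instance of polynomial size that is true iff
  $\overline{Q}\,\psi$ is true.
\end{proof}

\section{Complexity of Conjunctions and Equations}

By Theorem~\ref{thm:post}, the lower bounds of
Theorems~\ref{thm:known}--\ref{thm:aexp} cover all types from 2 to 5. They
match the upper bounds of Theorems~\ref{thm:conp} and~\ref{thm:upper} and
of~\cite{JS18}. Together with Theorem~\ref{thm:p}, this proves the main
result.

\begin{corollary}
  \label{cor:main}
  Let $\Gamma$ be a finite set of Boolean relations. The problem
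  $\CBV(\Gamma)$ is in \ptime for type 1, \conp-complete for type 2,
  \pspace-complete for type 3, \exptime-complete for type 4, and
  \aexpp-complete for type 5. For types 2, 3, and 4, hardness holds already
  on existential instances. If $\Omega \neq \emptyset$, then
  $\CBV(\Gamma,\Omega)$ is \aexpp-complete.
\end{corollary}

\begin{corollary}
  \label{cor:eq}
  The problem $\EQ(O)$ is in \ptime if $O \subseteq \{\bnot\}$. It is
  \pspace-complete if $O$ is $\{\oplus\}$ or $\{\oplus,\bnot\}$,
  \exptime-complete if $O$ is $\{\band\}$ or $\{\bor\}$, and
  \aexpp-complete for every other $O$. For $O=\{\circ\}$ with
  $\circ \in \{\oplus,\band,\bor,+\}$, hardness holds already for formulas
  $\overline{Q}\,(r \circ s = t)$ with core terms $r,s,t$.
\end{corollary}
\begin{proof}
  The graph of $\bnot$ is a disequality, the graph of $\oplus$ is linear,
  and the graphs of $\band$ and $\bor$ are described by Horn and by dual
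  Horn clauses, respectively. The first three cases thus follow from
  Theorems~\ref{thm:p} and~\ref{thm:upper}--\ref{thm:linear}. Every other
  $O$ contains a word-level symbol, or it contains $\band$ or $\bor$
  together with a second bitwise operator. In the latter case, negation is
  available, is defined by $x \oplus 1 = y$, or is defined by
  $(x \band y) = 0 \wedge (x \bor y) = 1$. Hence $\langle\Gamma_O\rangle$
  contains the graphs of a complete set of gates, and therefore all Boolean
  relations. In both cases, Theorem~\ref{thm:aexp} applies.

  For the last claim, we name subterms to obtain equations
  $r_k \circ s_k = t_k$ with core terms $r_k,s_k,t_k$. A plain equation
  $r=t$ is written as $r \circ 0 = t$ for $\oplus$ and $+$, and as
  $r \circ r = t$ for $\band$ and $\bor$. If $\circ$ is bitwise, we
  concatenate all $r_k$, all $s_k$, and all $t_k$. If $\circ$ is $+$, we
  first replace each equation by
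  $(0 \cdot r_k) + (0 \cdot s_k) = c_k \cdot t_k$ with an auxiliary bit
  $c_k$. No carry then passes between the concatenated parts.
\end{proof}

Theorem~\ref{thm:linear} also has a consequence for integer programming.

\begin{corollary}
  \label{cor:ilp}
  The following problems are \pspace-hard and belong to \exptime:
  \begin{enumerate}
  \item deciding closed formulas $\exists x\,(r+s=t)$ with one variable and
    core terms $r,s,t$;
  \item deciding whether $Ax \leq b$ has an integer solution, where each
    entry of $A$ and $b$ is $0$ or $\pm 2^e$ and the exponents $e \geq 0$
    are given in binary.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Hardness of the first problem follows from Theorem~\ref{thm:linear}. We
  merge all additions as in Corollary~\ref{cor:eq} and replace the
  variables by disjoint slices of one variable.

  We reduce the first problem to the second. Write each constant as a
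  concatenation of constants of value $0$ or $1$. For each occurrence of a
  subterm of bit-width $w$, take an integer unknown $v$ with
  $0 \leq v < 2^w$. Constants, repeated occurrences of $x$, and the
  equation itself give equalities. Concatenation gives
  $v = 2^{w_2}v_1 + v_2$, where $w_2$ is the bit-width of its second
  argument. Addition gives $v_1 + v_2 = v + 2^wq$, and the slice $[i..j]$
  gives $v_1 = 2^{j+1}q + 2^iv + q'$ with $0 \leq q' < 2^i$, where $q,q'$
  are fresh unknowns. Strict inequalities are removed with an unknown fixed
  to $1$.

  The second problem has polynomially many unknowns, and its coefficients
  have at most exponentially many bits. Kannan's algorithm~\cite{Kan87}
  solves an integer program with $d$ unknowns in time $d^{O(d)}$ times a
  polynomial in its explicit length, which is exponential here.
\end{proof}

\begin{table}[!tbp]
  \begin{center}
    \setlength{\tabcolsep}{0.45em}
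    \begin{tabular}{l l l l}
      \toprule
      \multicolumn{2}{c}{Conjunctions $\CBV(\Gamma)$}
        & Equations $\EQ(O)$ & \\
      \cmidrule(r){1-2} \cmidrule(r){3-3}
      Type & Example of a relation & Operators $O$ & Complexity \\
      \midrule
      1 & $x \neq y$ & $\emptyset$, $\{\bnot\}$ & in \ptime \\
      2 & $x \vee y$ & -- & \conp \\
      3 & $x \to y$ or $(x \oplus y) = z$
        & $\{\oplus\}$, $\{\oplus,\bnot\}$ & \pspace \\
      4 & $(x \wedge y) = z$ & $\{\band\}$, $\{\bor\}$ & \exptime \\
      5 & $\neg(x \wedge y) = z$ & all other sets & \aexpp \\
      \bottomrule
    \end{tabular}
  \end{center}
  \caption{Quantified conjunctions and equations with binary-encoded
    scalars. Concatenation, extraction, and constants are always available.
    All rows except the first state completeness. Adding any word-level
    symbol moves a problem to the last row.}
  \label{tbl:results}
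\end{table}

\section{Conclusions}

We have determined how far the lower bound of Jon\'a\v{s} and Strej\v{c}ek
extends to weaker operators when concatenation and extraction are available
and conjunction is the only logical connective. A single addition suffices
for \aexpp-hardness. Of the $2^9$ sets of further function symbols, all but
six give an \aexpp-complete problem, and these six give problems in \ptime
or complete for \pspace or \exptime. Table~\ref{tbl:results} summarizes the
results. Our classification does not cover signatures without
concatenation, and the precise complexity of existential equations with
addition remains open between \pspace and \exptime.

\end{document}
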